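# A Short Proof of the Convergence Rate of Multi-Class Leveraged $k$-NN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class Leveraged $k$-NN (MLNN), due to Piro, Nock, Nielsen and Barlaud, learns the votes of a nearest neighbor rule by boosting. Its main guarantee is that, with $C$ classes, $\tau$ rounds of advantage $\gamma$ and coverage $\eta$ leave an empirical risk of at most $\exp(-\frac{C}{C-1}\eta\gamma^2\tau)$. The published argument evaluates the optimal boosting step, and then relies on two inequalities with fractional exponents that it does not derive.

We give a complete proof, with the same constant, that never evaluates the optimal step. We compare that step with a trial step, for which Bernoulli's inequality gives exactly the required square. The same lines cover real-valued kernels, provided advantage and coverage are weighted by the kernel. An example shows that this weighting cannot be omitted.

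## 1 Introduction

The task considered in this paper is to bound the training error of a boosted nearest neighbor classifier. The classic $k$-NN rule gives all neighbors of a query the same vote. Piro et al. [1] instead treat each training example as a weak classifier, or *prototype*, and learn its vote by minimizing a multiclass exponential risk. Their algorithm, MLNN, converges exponentially fast as long as the chosen prototypes cover enough weight and have an accuracy $p$ bounded away from the chance level $1/C$ [1, Theorem 2].

For two classes, bounds of this kind go back to Freund and Schapire [2], and to Schapire and Singer [3] for weak classifiers that may abstain. The one-versus-all predecessor of MLNN [4] has the corresponding rate $\exp(-2\eta\gamma^2\tau)$. Eibl and Pfeiffer [5] obtained exponential bounds for multiclass boosting against the baseline $1/C$. The binary case is easy because the optimal step multiplies the covered weight by $\sqrt{1-4(p-1/2)^2}$. With $C$ classes, this factor becomes

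$$f(p)=\frac{C}{C-1}\big((C-1)p\big)^{\frac1C}(1-p)^{1-\frac1C}.$$

The proof sketch in [1] derives $f$ from the closed form of the step, uses its concavity and the location of its maximum, and separates the cases $p<1/C$ and $p>1/C$. It then asserts the two inequalities

$$(1\pm C\gamma)^{\frac1C}\Big(1\mp\frac{C\gamma}{C-1}\Big)^{1-\frac1C}\le 1-\frac{C\gamma^2}{C-1},$$

which hold the remaining difficulty.

Our proof needs none of these stages. Since MLNN minimizes the risk along a coordinate, it does at least as well as any step we care to try. We try the step that, for the $k$-NN kernel, *divides the weight of the correctly classified examples by $Cp$*. Each misclassified weight is then multiplied by $(Cp)^{1/(C-1)}$, and Bernoulli's inequality gives

$$\frac{p}{Cp}+(1-p)(Cp)^{\frac1{C-1}}\;\le\;\frac1C+(1-p)\Big(1+\frac{Cp-1}{C-1}\Big)\;=\;1-\frac{C}{C-1}\Big(p-\frac1C\Big)^2 .$$

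This is the required decrease, on both sides of $1/C$ at once.

The surrounding tools are classical. Tracking the total weight and bounding its update by Bernoulli's inequality both appear in [2]. The form of that bound used below, with edges split by sign and weighted by magnitude, is that of Collins, Schapire and Singer [6], who go on to minimize it and obtain a squared difference of square roots. Our contribution is the choice of the trial step, after which no minimization or further estimate is needed.

Sec. 2 recalls MLNN and states the theorem, whose full proof is in the appendix. Sec. 3 gives two examples that delimit the statement and are not used in the proof. Sec. 4 concludes. We do not revisit the qualitative convergence result [1, Theorem 1], which is imported there from general work on surrogate risks.

## 2 Method

### 2.1 Problem statement and notations

We keep the setting of [1]. There are $C\ge2$ classes and a training set $\mathcal S=\{(\boldsymbol x_i,\boldsymbol y_i)\}_{i=1}^m$. The *class vector* $\boldsymbol y_i\in\mathbb R^C$ has entry $1$ at the class of example $i$, and $-1/(C-1)$ elsewhere.

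A *kernel* $K$ is any similarity function with values in $[0,1]$, not necessarily symmetric. We write $K_{ij}\doteq K(\boldsymbol x_i,\boldsymbol x_j)$. For the *$k$-NN kernel*, $K_{ij}=1$ if $j$ is among the $k$ nearest neighbors of $i$, and $K_{ij}=0$ otherwise. The Gaussian kernels of [1], including the truncated and adaptive ones, also take values in $[0,1]$.

### 2.2 Leveraged $k$-nearest neighbors

Given *leveraging coefficients* $\alpha_j\in\mathbb R$, the leveraged rule $\boldsymbol h^\ell$ gives class $c$ the score

$$h^\ell_c(\boldsymbol x)=\sum_{j=1}^m\alpha_jK(\boldsymbol x,\boldsymbol x_j)\,y_{jc}. \tag{1}$$

Its *edge* on example $i$ is

$$\rho(\boldsymbol h^\ell,i)\doteq\frac1C\sum_{c=1}^Cy_{ic}h^\ell_c(\boldsymbol x_i)=\sum_{j=1}^m\alpha_j\mathrm r_{ij}, \tag{2}$$

where the *edge matrix* has entries

$$\mathrm r_{ij}\doteq\frac{K_{ij}}{C}\sum_{c=1}^Cy_{ic}y_{jc}=\begin{cases}K_{ij}/(C-1)&\text{if }\boldsymbol y_i=\boldsymbol y_j,\\[2pt]-K_{ij}/(C-1)^2&\text{otherwise.}\end{cases} \tag{3}$$

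### 2.3 Multiclass surrogate risk minimization

As in [1], the *empirical risk* is the fraction of negative edges, and the *surrogate risk* is its exponential upper bound:

$$\varepsilon^{0/1}(\boldsymbol h^\ell,\mathcal S)\doteq\frac1m\sum_{i=1}^m\big[\rho(\boldsymbol h^\ell,i)<0\big]\;\le\;\frac1m\sum_{i=1}^me^{-\rho(\boldsymbol h^\ell,i)}\doteq\varepsilon^{\exp}(\boldsymbol h^\ell,\mathcal S). \tag{4}$$

The *weight* of example $i$ is $w_i\doteq e^{-\rho(\boldsymbol h^\ell,i)}/m$, so the surrogate risk equals $\|\boldsymbol w\|_1$. By (2), adding $\delta$ to $\alpha_j$ changes this risk from $F_j(0)=\|\boldsymbol w\|_1$ to

$$F_j(\delta)\doteq\sum_{i=1}^mw_ie^{-\delta\mathrm r_{ij}}. \tag{5}$$

The weights on which prototype $j$ votes correctly and incorrectly, and its accuracy, are

$$w_j^+\doteq\sum_{i:\,\mathrm r_{ij}>0}K_{ij}w_i,\qquad w_j^-\doteq\sum_{i:\,\mathrm r_{ij}<0}K_{ij}w_i,\qquad p_j\doteq\frac{w_j^+}{w_j^++w_j^-}. \tag{6}$$

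In [1], $w_j^\pm$ are defined, and the proof is carried out, for the $k$-NN kernel. In that case every factor $K_{ij}$ in (6) equals $1$, and the definitions coincide.

### 2.4 The MLNN algorithm

**Algorithm 1** (MLNN [1]). Start from $\alpha_j=0$ and $w_i=1/m$. For $t=1,\dots,T$:

- **[I.0]** Obtain an index $j$ from an arbitrary oracle.
- **[I.1]** Let $\delta_j$ minimize the convex function $F_j$, that is, solve $\sum_iw_i\mathrm r_{ij}e^{-\delta_j\mathrm r_{ij}}=0$.
- **[I.2]** Set $w_i\leftarrow w_ie^{-\delta_j\mathrm r_{ij}}$ for all $i$.
- **[I.3]** Set $\alpha_j\leftarrow\alpha_j+\delta_j$.

Output the rule (1).

The minimizer in [I.1] exists unless exactly one of $w_j^+,w_j^-$ is zero. In that case $F_j$ is monotone and the exact step is infinite. To keep the classifier well defined, we then let $\delta_j$ be any finite step in the direction of decrease with

$$|\delta_j|\ge(C-1)\log C. \tag{7}$$

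### 2.5 Properties of MLNN

The following is Theorem 2 of [1], stated for all kernels by means of (6).

**Theorem 1** *Let $\gamma,\eta>0$. Suppose that in $\tau\le T$ rounds of* MLNN *the chosen index $j$ satisfies the weak index assumption*

$$\textbf{(WIA)}\qquad |p_j-1/C|\ge\gamma\quad\text{and}\quad(w_j^++w_j^-)/\|\boldsymbol w\|_1\ge\eta .$$

*Then the output satisfies*

$$\varepsilon^{0/1}(\boldsymbol h^\ell,\mathcal S)\le\varepsilon^{\exp}(\boldsymbol h^\ell,\mathcal S)\le\exp\Big(-\frac{C}{C-1}\,\eta\gamma^2\tau\Big). \tag{8}$$

(Proof in appendix.) Nothing is assumed about the other $T-\tau$ rounds, and $p_j$ may lie on either side of $1/C$. The trial step appears only in the analysis, so the algorithm is unchanged. Because no formula for $\delta_j$ is used, real-valued kernels, for which there is in general no closed form, require no extra work.

## 3 Examples

Two variants of Theorem 1 are suggested by remarks in [1]. We show that neither holds. In both examples $C=2$, $k=1$, and no point counts as its own neighbor.

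### 3.1 Real-valued kernels with unweighted sums

The factors $K_{ij}$ in (6) cannot be dropped. Take the points $0,2,3,5$ on the line, with the two inner points in one class and the two outer points in the other. Use the Gaussian kernel $2^{-|x-x'|^2}$, truncated to the nearest neighbor. Each inner prototype has edge $1/2$ on the other inner point and edge $-1/16$ on the adjacent outer point. The outer prototypes vote on no example.

Leverage each inner prototype once. Both steps are positive, and afterwards each outer point has eight times the weight of an inner point. The surrogate risk is now at its global minimum. Both outer points have negative edge, so $\varepsilon^{0/1}=1/2$.

Further rounds on inner prototypes change nothing. Without the factors $K_{ij}$, however, each of them would have accuracy $1/9$ and coverage $1/2$, and the right side of (8) would tend to zero.

### 3.2 Smoothed steps

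As a practical way to avoid infinite steps, [1] proposes a smoothing, which is not used in its proof. For two classes and the $k$-NN kernel it reads

$$\delta_j=\frac12\log\frac{w_j^++1/m}{w_j^-+1/m}.$$

This rule cannot replace (7). Take the center and the vertices of an equilateral triangle, with exactly one vertex outside the class of the center. Far away, add $n$ points in well separated same-class pairs. Write $u_i\doteq mw_i$, where $m=n+4$.

Leverage the center once. The exceptional vertex now has a negative edge, and the four values $u_i$ of this cluster sum to at most $4$. Next make $n$ passes through the $n$ paired prototypes. Each of these $n^2$ rounds has $p_j=1$ and replaces one value $u$ by $u/\sqrt{1+u}$. This raises $1/u$ by at most $1/2$, so $1/u\le1+n/2$ throughout.

The point being updated has the largest weight among the paired points, so the coverage is at least $u/(nu+4)\ge1/(3n+4)$. With $\gamma=1/2$, (8) would give $1/(n+4)\le\exp(-n^2/(6n+8))$, which is false for $n=40$.

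## 4 Conclusion

We have shown that the convergence rate of MLNN, with its constant $C/(C-1)$, follows from one trial step and Bernoulli's inequality. The argument treats positive and negative steps together, and applies to all the kernels used in [1]. It also shows that the line search need not be exact: any step that does as well as the explicit trial step achieves the same rate.

## 5 Appendix

*Proof of Theorem 1.* Consider a round in which the **WIA** holds. Write $F,p,w^\pm$ for $F_j,p_j,w_j^\pm$, and let $M\doteq w^++w^->0$. Define the trial step

$$\bar\delta\doteq(C-1)\log z,\qquad\text{where } z\doteq Cp\ \text{ if }p>0,\quad z\doteq1-1/C\ \text{ if }p=0 .$$

Then $F(\delta_j)\le F(\bar\delta)$. For $0<p<1$, this holds because $\delta_j$ minimizes $F$. For $p\in\{0,1\}$, it follows from (7), since $F$ is monotone and $|\bar\delta|\le(C-1)\log C$.

By (3), the trial step multiplies $w_i$ by $(1/z)^{K_{ij}}$ if $\boldsymbol y_i=\boldsymbol y_j$, and by $z^{K_{ij}/(C-1)}$ otherwise. Apply to each factor Bernoulli's inequality $u^\theta-1\le\theta(u-1)$, valid for $u>0$ and $0\le\theta\le1$. Summing over $i$ gives

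$$\begin{aligned}
F(\bar\delta)-F(0)&\le w^+\Big(\frac1z-1\Big)+w^-\,\frac{z-1}{C-1}\\
&=-M\,(z-1)\Big(\frac pz-\frac{1-p}{C-1}\Big)\\
&=-M\,\frac{(Cp-1)^2}{C(C-1)}\;=\;-\frac{C}{C-1}\,M\Big(p-\frac1C\Big)^2,
\end{aligned}$$

where the last line substitutes the value of $z$.

By the **WIA**, $M(p-1/C)^2\ge\eta\gamma^2F(0)$. The round therefore multiplies the surrogate risk by at most

$$1-\frac{C}{C-1}\eta\gamma^2\le\exp\Big(-\frac{C}{C-1}\eta\gamma^2\Big).$$

The surrogate risk starts at $1$, no round increases it, and there are $\tau$ rounds of this kind. Together with (4), this proves (8). $\square$
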